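\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Kd}{K_{\diamond}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pre}[1]{\overrightarrow{#1}}
\newcommand{\suf}[1]{\overleftarrow{#1}}

\begin{document}

\title{Competitive Diffusion on Randomly Weighted Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the competitive diffusion game, each of $k$ players places a seed on a
vertex-weighted graph and earns the weight of the vertices that her opinion
captures. A long unweighted path has a pure Nash equilibrium for every
$k\ne3$. We ask what remains of this fact when the $n$ weights are drawn
independently from a fixed atomless distribution on an interval $[a,b]$ with
$0<a<b$, however short. We first determine, for every fixed $k\ge4$, the
probability that an equilibrium exists, up to a polylogarithmic factor. It is
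$n^{-3(k-2)/4}$ for even $k$, and $n^{-3(k-3)/4-\gamma}$ for odd $k$, where
$3<\gamma<4$ and $\gamma(\gamma+1)$ is the first Dirichlet eigenvalue of a face
of the spherical rhombic dodecahedron. We then treat all numbers of players at
once. With probability tending to one, an equilibrium exists exactly when
$k\le2$ or $k\ge n-M$, where $M$ is computable from the weights in linear time
and $\Pr[M\ge\lambda\sqrt n\,]\to e^{-\lambda^2}$. The proofs read an
equilibrium as a family of random walks that must keep their order.
\end{abstract}

\section{Introduction}

Firms that advertise through a social network compete for its users, and the
users are rarely of exactly equal value. Alon \emph{et al.}~\cite{AFPT} modeled
the competition by the \emph{competitive diffusion game}, and Ito \emph{et
al.}~\cite{Ito} added vertex weights to express the values. For paths, Ito
\emph{et al.} gave both an explicit description of the unweighted case and an
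algorithm that decides whether a weighted instance has an equilibrium. This
paper asks what the answer is for a \emph{typical} weighted path.

The game $(k,G,w)$ is played by $k$ players $p_1,\dots,p_k$ on a graph $G$ with
vertex weights $w$. Every player selects one vertex, her \emph{seed}. A vertex
selected by exactly one player is \emph{dominated} by that player, and a vertex
selected by several players becomes \emph{neutral}. In each later round, an
undecided vertex looks at its dominated neighbors, if it has any. It joins their
owner if they all have the same owner, and becomes neutral otherwise. Neutral
vertices pass nothing on. The \emph{utility} of a player is the total weight she
dominates when the process stops. A choice of seeds is a \emph{(pure Nash)
equilibrium} if no player can raise her utility by moving her own seed.

Deciding whether an equilibrium exists is NP-hard~\cite{EB}. Ito \emph{et
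al.}~\cite{Ito} showed that it stays so for forests with integer weights, while
forests of paths admit a pseudo-polynomial algorithm. An unweighted path of $n$
vertices has an equilibrium unless $k=3$ and $n\ge6$, as proved by Bulteau,
Froese and Talmon~\cite{BFT}; see also~\cite{Eno,Ito}. Li and Shigeno~\cite{LS}
characterized existence on weighted paths and cycles according to $n$, $k$ and
the class of weights. The game on a path is a discrete relative of Hotelling's
location game, whose equilibria are known to be sensitive to the density of
consumers~\cite{EL}. In particular, Fournier~\cite{Fou} showed that the density
$1+\varepsilon x$ admits no equilibrium with three or more players, and that
four players need an exact relation among the quartiles. On a finite path, such
equations relax to inequalities with a slack of about one vertex, so equilibria
can survive a perturbation, and the question is how often they do. Boppana
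\emph{et al.}~\cite{BHMM} studied Voronoi games with random strategy sets. We
are not aware of earlier work on the diffusion game with random weights.

Throughout, $P_n$ is the path with vertices $1,\dots,n$, and the weights
$w(1),\dots,w(n)$ are independent real numbers with a fixed atomless
distribution on $[a,b]$, where $0<a<b$. An example is the uniform distribution
on $[1-\varepsilon,1+\varepsilon]$. We obtain two results.

(i) For fixed $k\ge4$, an equilibrium exists with probability $n^{-e_k}$, up to
a polylogarithmic factor, where
\begin{equation}\label{eq:ek}
e_k=\begin{cases}
3(k-2)/4 & \text{if $k$ is even},\\
3(k-3)/4+\gamma & \text{if $k$ is odd}.
\end{cases}
\end{equation}
Here $\gamma\in(3,4)$, and $\gamma(\gamma+1)$ is the first Dirichlet eigenvalue
of a face of the rhombic dodecahedron projected onto the unit sphere. The
exponents do not depend on the distribution. They show that the obstruction for
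three players leaves a trace on every odd $k$: on a long path, five players are
much less likely to have an equilibrium than eight.

(ii) With high probability (w.h.p.), that is, with probability tending to one as
$n\to\infty$, the numbers of players that admit an equilibrium are exactly $1$,
$2$ and all $k\ge n-M$. Here $M$ is an explicit function of the weights, and
$M/\sqrt n$ has a Rayleigh limit law. Thus arbitrarily small fixed noise removes
all equilibria with three or more players, until the players fill all but about
$\sqrt n$ vertices.

We borrow from~\cite{Ito} the idea of a \emph{boundary}, a number that separates
the utilities of the players from that of a newcomer. Our main observation is
that, in an equilibrium, the partial sums of the weights in neighboring
territories form non-colliding random walks, the vicious walkers of
Fisher~\cite{Fis}. This lets us apply the theory of random walks in cones of
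Denisov and Wachtel~\cite{DW15,DW19}.

Section~\ref{sec:pre} describes equilibria on weighted paths and collects the
estimates for random walks. Result (i) is proved in Section~\ref{sec:fixed}, and
result (ii) in Section~\ref{sec:all}.

\section{Equilibria and Random Walks}\label{sec:pre}

This section prepares the tools for both theorems. After rescaling, we assume
that the weights have mean one. For an interval $X$ of vertices, let $w(X)$ be
its total weight, and let $\xi(X)=w(X)-|X|$. We write $\pre X(d)$ and
$\suf X(d)$ for the values of $\xi$ on the first $d$ and on the last $d$
vertices of $X$.

\subsection{Gaps and Territories}

Let $3\le k<n$. The seeds of an equilibrium are distinct, since a player who
shares a seed earns nothing and can move to a free vertex. We therefore consider
seeds $x_1<\dots<x_k$, where $x_i$ belongs to $p_i$.

For $1\le i<k$, \emph{gap $i$} is the interval strictly between $x_i$ and
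$x_{i+1}$. Gaps $0$ and $k$ are the intervals before $x_1$ and after $x_k$. Let
$\delta_i$ be the number of vertices in gap $i$. Put $h_0=\delta_0$,
$h_k=\delta_k$, and $h_i=\lfloor\delta_i/2\rfloor$ for the other gaps. The
player $p_i$ dominates the vertices strictly closer to $x_i$ than to all other
seeds. They form her \emph{territory}
\[
T_i=[x_i-h_{i-1},\,x_i+h_i].
\]
For $1<i<k$, the \emph{range} of $p_i$ is the interval strictly between
$x_{i-1}$ and $x_{i+1}$.

Let $I$ be an interval of $m$ vertices enclosed by two seeds. A \emph{window} of
$I$ is a subinterval of $\lceil m/2\rceil$ vertices. A player who is alone in
$I$ and selects its $y$th vertex dominates
$\lfloor(y-1)/2\rfloor+1+\lfloor(m-y)/2\rfloor\le\lceil m/2\rceil$ vertices, so
her territory lies in a window. She can also obtain every window: $y=2z-1$ gives
the one that starts at the $z$th vertex, and $y=m$ gives the last one. For gaps
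$0$ and $k$, we define the only window to be the whole gap.

\begin{lemma}\label{lem:suff}
Suppose that $\delta_1=\delta_{k-1}=0$, that each $T_i$ with $1<i<k$ is at least
as heavy as every window of the range of $p_i$, and that every territory is at
least as heavy as every window of every gap. Then the seeds form an equilibrium.
\end{lemma}
\begin{proof}
By the first two conditions, no player gains by a move that passes no other
seed. A move to another seed earns zero. Any other move earns at most the weight
of a window of a gap. \qed
\end{proof}

We call the minimum utility in an equilibrium its \emph{boundary}.

\begin{lemma}\label{lem:nec}
An equilibrium with $3\le k<n$ and boundary $t$ satisfies the following.
\begin{description}
\item[(1)] $\delta_1=\delta_{k-1}=0$.
\item[(2)] Every window of every gap weighs at most $t$. Hence
$\delta_i\le2t/a$ for $0\le i\le k$, and, for $1\le i\le k$,
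\begin{equation}\label{eq:pin}
t\le w(T_i)\le t+b\,(1+\min\{h_{i-1},h_i\}).
\end{equation}
\item[(3)] For $2\le i\le k-2$ and $0\le d\le h_i$,
\[
\pre{T_i}(d)\ge\pre{T_{i+1}}(d)-b
\quad\text{and}\quad
\suf{T_{i+1}}(d)\ge\suf{T_i}(d)-b.
\]
\end{description}
\end{lemma}
\begin{proof}
(1) Otherwise $p_1$ gains by moving to $x_2-1$, or $p_k$ by moving to
$x_{k-1}+1$.

(2) A player with utility $t$ can move so as to dominate any given window of any
gap, because vacating her old seed can only enlarge her new territory. For
(\ref{eq:pin}), note that the longer side of $T_i$ lies in a window of a gap.

(3) Shift $T_i$ to the right by $d$. The result lies in a window of the range of
$p_i$, so it is not heavier than $T_i$. The shift loses the first $d$ vertices of
$T_i$. It gains either the first $d$ vertices of $T_{i+1}$, or a neutral vertex
and the first $d-1$ of them. This gives the first inequality, and the second is
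symmetric. \qed
\end{proof}

\subsection{Random Walks in Cones}

Let $S_j=Z_1+\dots+Z_j$ be a walk in $\mathbb R^r$, where all coordinates of all
steps are independent copies of $w(1)-1$. We use the open convex cones
\begin{align*}
W_r&=\{z\in\mathbb R^r: z_1>\dots>z_r\}\qquad(r\ge2),\\
\Kd&=\{z\in\mathbb R^4: z_1>z_2>z_4,\ z_1>z_3>z_4\}.
\end{align*}
They are invariant under translation by multiples of $\one=(1,\dots,1)$. The
\emph{exponent} $\gamma(K)$ of such a cone $K$ is the degree of the positive
homogeneous harmonic function on $K$ that vanishes on $\partial K$. The
Vandermonde determinant shows that $\gamma(W_r)=r(r-1)/2$.

We define $\gamma=\gamma(\Kd)$. In the hyperplane $z_1+\dots+z_4=0$, the
inequalities $z_i-z_j\le1$ define a rhombic dodecahedron, and $\Kd$ cuts out the
cone over one face. If $\Sigma$ is the radial projection of that face onto the
unit sphere, then $\gamma(\gamma+1)$ is the first Dirichlet eigenvalue of
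$\Sigma$.

We rely on four known results. Here $K$ is one of the cones above, and
$\sigma^2$ is the variance of a weight. All four also apply to the walk $-S_j$.
\begin{description}
\item[(F.1)] By Stone's local limit theorem~\cite{Sto}, a coordinate of $S_m$
lies in a given interval of length $y$ with probability $O((1+y)/\sqrt m)$. For
fixed $\eta,\Lambda>0$ and large $m$, it lies in a given subinterval of
$[-\Lambda\sqrt m,\Lambda\sqrt m]$ of length $\eta$ with probability
$\Omega(1/\sqrt m)$.
\item[(F.2)] The walk can be coupled with a standard Brownian motion $\beta$ so
that $\Pr[\max_{j\le m}|S_j-\sigma\beta_j|>c_1\log m+y]\le c_2e^{-c_3y}$ for all
$y>0$, with positive constants $c_1,c_2,c_3$~\cite{KMT}.
\item[(F.3)] Brownian motion started at a fixed point of $K$ stays in $K$ until
time $\tau$ with probability $O(\tau^{-\gamma(K)/2})$~\cite{BS}.
\item[(F.4)] There is $x\in K$ such that, for every nonempty open set
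$U\subseteq K$ and large $m$,
\[
\Pr[\,x+S_j\in K\text{ for all }j\le m,\ S_m/\sqrt m\in U\,]
=\Omega(m^{-\gamma(K)/2}),
\]
where the constant depends on $U$~\cite[Corollary~2 and Lemma~15]{DW19}.
\end{description}

The notation $\Ot(\cdot)$ hides a constant and a fixed power of $\log N$, where
$N$ is a large parameter. Hidden quantities may depend on the distribution, and
on $k$ or $r$ when these are fixed, but never on $n$. The next three propositions
are proved in the appendices.

\begin{proposition}\label{prop:gamma}
$3<\gamma<4$.
\end{proposition}

\begin{proposition}\label{prop:stay}
Let $1\le m\le N$ and $y\ge1$. The probability that $S_1,\dots,S_m$ all lie
within distance $y$ of $K$ is $\Ot\bigl((y/\sqrt m)^{\gamma(K)}\bigr)$. The same
holds for $-S_1,\dots,-S_m$.
\end{proposition}

\begin{proposition}\label{prop:bridge}
Let $K\subseteq\mathbb R^r$ be $W_2$ or $\Kd$, and fix $\Lambda>0$. For large
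$\ell$, uniformly in $|y|\le\Lambda\sqrt\ell$, the event
\begin{equation}\label{eq:bridge}
S_\ell\in y\one+[0,a]^r,\quad\text{and}\quad
S_j\in K,\ \ S_j-S_\ell\in K\ \text{ for all }0<j<\ell
\end{equation}
has probability $\Omega(\ell^{-\gamma(K)-r/2})$.
\end{proposition}

\section{A Fixed Number of Players}\label{sec:fixed}

The goal of this section is the following theorem, with $e_k$ as in
(\ref{eq:ek}).

\begin{theorem}\label{thm:fixed}
Fix $k\ge4$, and let the weights be independent with a fixed atomless
distribution on $[a,b]$, $0<a<b$. There are constants $c,C>0$ such that, for all
large $n$,
\[
c\,n^{-e_k}\le\Pr[(k,P_n,w)\text{ has an equilibrium}]\le n^{-e_k}(\log n)^C.
\]
\end{theorem}

\subsection{The Lower Bound}

We place the players in adjacent couples, with one single player when $k$ is
odd. This is the pattern known from the unweighted case~\cite{BFT,EL}. Let
$q=\lfloor k/2\rfloor-1$. Let $\kappa=k$ for even $k$, and $\kappa=k+1$ for odd
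$k$.

\smallskip\noindent
[Construction of the candidates]

We cut $P_n$ into blocks $0,1,\dots,q+1$ from left to right, using integers
$\ell_0,\dots,\ell_{q+1}$. Block $0$ has $\ell_0$ vertices and a seed on its last
vertex. Block $q+1$ has $\ell_{q+1}$ vertices and a seed on its first vertex.
Block $i$, for $1\le i\le q$, has one of the following forms, where
$\ell=\ell_i$.
\begin{itemize}
\item A \emph{double block} is $A_1,\dots,A_\ell,D_1,\dots,D_\ell$. Its seeds are
$A_1$ and $D_\ell$, and its territories are $A$ and $D$.
\item A \emph{triple block} is
$A_1,\dots,A_\ell,B_1,\dots,B_{\ell-1},v,C_2,\dots,C_\ell,D_1,\dots,D_\ell$. Its
seeds are $A_1$, $v$ and $D_\ell$, and its territories are $A$,
$B\cup\{v\}\cup C$ and $D$.
\end{itemize}
Block $1$ is triple if $k$ is odd, and all other inner blocks are double. There
are $k$ seeds in total.

A \emph{candidate} is a tuple of integers $u,\ell_0,\dots,\ell_q$ in
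$[n/\kappa,\,n/\kappa+\sqrt n\,]$. The total length $n$ then determines
$\ell_{q+1}=n/\kappa+O(\sqrt n)$. There are $\Omega(n^{(q+2)/2})$ candidates.

To a double block we attach the cone $W_2$ and the walk with steps
$(w(A_j),w(D_j))-\one$. To the triple block we attach $\Kd$ and the walk with
steps $(w(A_j),w(B_j),w(C_j),w(D_j))-\one$. The two missing entries $w(B_\ell)$
and $w(C_1)$ are supplied by two extra independent weights, the same for all
candidates. A candidate is \emph{good} if both end blocks have weight in
$[u,u+a]$, and the walk of each inner block satisfies (\ref{eq:bridge}) with
$y=u-\ell$.

\begin{lemma}\label{lem:good}
For large $n$, the seeds of a good candidate form an equilibrium.
\end{lemma}
\begin{proof}
We check the conditions of Lemma~\ref{lem:suff}. The first holds by construction.
Each territory in an inner block is a window of its range, and the other windows
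are its shifts by $1\le d\le\ell-1$. In the triple block, $S_d\in\Kd$ and
$S_{\ell-d}-S_\ell\in\Kd$ give
\[
\pre A(d)>\pre B(d)>\pre D(d)
\quad\text{and}\quad
\suf A(d)<\suf C(d)<\suf D(d).
\]
The first chain says that the first two territories lose weight when shifted
right. The second says that the last two lose weight when shifted left. No other
shift stays in a range. In a double block we get $\pre A(d)>\pre D(d)$ and
$\suf A(d)<\suf D(d)$, with the same conclusion.

The end blocks and all territories $A$ and $D$ have weight in $[u,u+a]$. The
middle territory of the triple block has weight $2u-O(1)\ge u$. Every window of a
nonempty gap extends, by one vertex, to an end block or to a window of the range
of the owner of some $A$ or $D$. Hence it weighs at most $(u+a)-a=u$. \qed
\end{proof}

The blocks are independent. By (F.1), an end block meets its condition with
probability $\Omega(n^{-1/2})$. By Proposition~\ref{prop:bridge}, the probability
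is $\Omega(n^{-2})$ for a double block and $\Omega(n^{-2-\gamma})$ for the triple
block. Since $(q+2)/2-1-2q=-3q/2$, the expected number of good candidates is
$\Omega(n^{-e_k})$.

On the other hand, only $O(1)$ candidates can be good for the same weights.
Indeed, a good candidate has $w([1,n])=\kappa u+O(1)$, which leaves $O(1)$ values
of $u$. Given $u,\ell_0,\dots,\ell_{i-1}$, the first $\ell_i$ vertices of block
$i$ must have weight in $[u,u+a]$, which leaves at most two values of $\ell_i$.
Thus a good candidate exists with probability $\Omega(n^{-e_k})$, and
Lemma~\ref{lem:good} gives the lower bound of Theorem~\ref{thm:fixed}.

\subsection{The Upper Bound}\label{ssec:upper}

Let $N$ be a large power of two. An equilibrium has \emph{scale $N$} if $k<n$ and
its boundary satisfies $7bN\le t<14bN$. We prove the following bound.

\begin{lemma}\label{lem:upper}
For fixed $k\ge4$, the game $(k,P_n,w)$ has an equilibrium of scale $N$ with
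probability $\Ot(N^{-e_k})$, uniformly in $n$.
\end{lemma}

This implies the upper bound of Theorem~\ref{thm:fixed}. Indeed, $t\le bn$, and
$n\le k+2(k+1)t/a$ by Lemma~\ref{lem:nec}(2). So only $O(1)$ scales are possible,
and each has $N=\Theta(n)$.

\smallskip\noindent
{\bf Idea and definitions.}

The gaps of an equilibrium may have any order of magnitude up to $N$. A longer
gap has more possible lengths, but by Lemma~\ref{lem:nec}(3) it forces two walks
to keep their order for more steps. We compare these two effects separately at
each order of magnitude.

Consider an equilibrium of scale $N$. All gaps have $O(N)$ vertices, so we may
assume $n=O(N)$. We call the weights \emph{regular} if
$|\xi(X)|\le\sqrt{|X|}\log N$ for every interval $X$. By Hoeffding's inequality,
regularity fails with probability $N^{-\omega(1)}$.

Gap $i$ is \emph{long} if $h_i\ge3N$, and \emph{short} otherwise. Every territory
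has at least $t/b\ge7N$ vertices, so every seed borders a long gap. The
\emph{level} $H_i$ of gap $i$ is $N$ if the gap is long. Otherwise it is the
largest power of two not exceeding $\min\{h_i+1,N/2\}$. In both cases,
\[
H_i\le h_i+1=O(H_i).
\]
Note that $H_1=H_{k-1}=1$ and $H_0=H_k=N$.

Given $1<H\le N$, join $p_i$ and $p_{i+1}$ whenever $2\le i\le k-2$ and
$H_i\ge H$. The resulting components of $\{p_2,\dots,p_{k-1}\}$ are the
\emph{$H$-clusters}. Each $N$-cluster has at least two players, and each
$H$-cluster is a union of $N$-clusters. Hence an $H$-cluster of two or three
players is itself an $N$-cluster; we call it a \emph{pair} or a \emph{triple}.
Every $N$-cluster is flanked by two short gaps, whose levels we denote by
$j\le J$.

Each territory is one \emph{segment}, except for the middle territory of a
triple. That territory gives two segments $B$ and $C$, its parts to the left and
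to the right of its seed. In a pair or a triple, we call the first territory $A$
and the last one $D$. Every segment has at least $3N$ vertices. Its first $N$
vertices are its \emph{head}, its last $N$ vertices are its \emph{tail}, and the
rest is its \emph{core}.

\begin{lemma}\label{lem:small}
Suppose that the weights are regular.
\begin{description}
\item[(1)] In a pair or a triple, the values of $\xi$ on the segments differ by
$\Ot(\sqrt J)$.
\item[(2)] In a triple, $|B|$ and $|C|$ differ by $O(J)$. Moreover, for
$0\le d<N$, the vectors
\[
\bigl(\pre A(d),\pre B(d),\pre C(d),\pre D(d)\bigr)
\quad\text{and}\quad
-\bigl(\suf A(d),\suf B(d),\suf C(d),\suf D(d)\bigr)
\]
lie within distance $\Ot(\sqrt J)$ of $\Kd$.
\end{description}
\end{lemma}
\begin{proof}
Consider a triple. We have $|B|<|A|\le|B|+O(J)$ and $|C|<|D|\le|C|+O(J)$. Suppose
that $|B|\ge|C|$; the other case is symmetric. The first $|C|$ vertices of $D$
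weigh at least $t-O(J)$. By Lemma~\ref{lem:nec}(3), so do the first $|C|$
vertices of $B$. But $w(B)\le t$ by Lemma~\ref{lem:nec}(2). Thus
$a(|B|-|C|)=O(J)$.

Let $g=\min\{|B|,|C|\}$. Each of the four segments $X$ has between $g$ and
$g+O(J)$ vertices, so regularity gives
\begin{equation}\label{eq:flip}
\pre X(d)+\suf X(g-d)=\xi(X)\pm\Ot(\sqrt J)\qquad(0\le d\le g).
\end{equation}
Write $y\gtrsim y'$ for $y\ge y'-\Ot(\sqrt J)$. For $0\le d\le g$,
Lemma~\ref{lem:nec}(3) gives
\begin{equation}\label{eq:chains}
\pre A(d)\gtrsim\pre B(d)\gtrsim\pre D(d)
\quad\text{and}\quad
\suf D(d)\gtrsim\suf C(d)\gtrsim\suf A(d).
\end{equation}
With $d=g$ we obtain
$\xi(A)\gtrsim\xi(B)\gtrsim\xi(D)\gtrsim\xi(C)\gtrsim\xi(A)$, which is (1). Now
apply (\ref{eq:chains}) at $g-d$, and use (\ref{eq:flip}) and (1). This yields
\[
\pre A(d)\gtrsim\pre C(d)\gtrsim\pre D(d)
\quad\text{and}\quad
\suf D(d)\gtrsim\suf B(d)\gtrsim\suf A(d).
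\]
Together with (\ref{eq:chains}), these are the defining inequalities of $\Kd$ for
both vectors, up to the stated error. This proves (2).

For a pair with long gap $i$, take $g=h_i$. Then (\ref{eq:flip}) holds again, and
Lemma~\ref{lem:nec}(3) with $d=g$ gives $\xi(A)\gtrsim\xi(D)\gtrsim\xi(A)$. \qed
\end{proof}

\noindent
{\bf Counting the profiles.}

We now prove Lemma~\ref{lem:upper} by a union bound. Fix all levels $H_i$ and the
parities of all $\delta_i$; there are $\Ot(1)$ choices. Let $u=\lfloor t\rfloor$.

Suppose that the seed of a territory $T$ lies between a long gap $i$ and a short
gap of level $H$. By (\ref{eq:pin}),
\begin{equation}\label{eq:pinned}
u\le w(T)\le u+O(H).
\end{equation}
Since $|T|=h_i+O(H)$, regularity implies $|h_i-u|=\Ot(H+\sqrt N)$. To \emph{pin}
gap $i$ by $T$ means to record the integer $h_i-u$ and to impose condition
(\ref{eq:pinned}). Given all weights outside the core of $T$, this condition has
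probability $O(\min\{1,H/\sqrt N\})$ by (F.1). We call the number of possible
records times the probability bound the \emph{cost}. Thus pinning costs $\Ot(H)$.

We record one integer for every gap, and impose conditions, as follows.
\begin{description}
\item[(a)] Pin gaps $0$ and $k$ by $T_1$ and $T_k$. The cost is $\Ot(1)$.
\item[(b)] For a short gap $i$, record $h_i$. The cost is $O(H_i)$.
\item[(c)] In an $N$-cluster of $r\ge4$ players, pin the first and last long gaps
by the first and last territories. Record $h_i$ for the other $r-3$ long gaps.
The cost is $\Ot(jJN^{r-3})$.
\item[(d)] In a pair, pin the long gap by the territory next to the flanking gap
of level $j$. Require the $\xi$-value of the other segment to be within
$\Ot(\sqrt J)$ of that of the pinning territory, as Lemma~\ref{lem:small}(1)
allows. By (F.1), applied to the core of the other segment, the cost is
$\Ot(j\,(J/N)^{1/2})$.
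\item[(e)] In a triple, pin one long gap in the same way. For the other long gap,
record $|B|-|C|$, which has $O(J)$ possible values. Impose the requirement of (d)
on each of the other three segments. The cost is $\Ot(jJ\,(J/N)^{3/2})$.
\end{description}

Given the record, the total length $k+\sum_i\delta_i$ is a strictly increasing
function of $u$. Since it equals $n$, the record determines $u$ and all seeds. We
discard records that do not give a profile with the fixed levels.

For a fixed record, reveal first all weights outside the cores, then the cores of
the pinning territories, and then the other cores. Each condition in (a)--(e)
uses its own core. Hence the probability bounds multiply, and they hold whatever
the heads and tails are. The total cost is
\begin{equation}\label{eq:cost}
\Ot\Biggl(\ \prod_{i=2}^{k-2}\min\{H_{i-1},H_i,H_{i+1}\}
\prod_{\text{pairs}}\Bigl(\frac JN\Bigr)^{1/2}
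\prod_{\text{triples}}\Bigl(\frac JN\Bigr)^{3/2}\Biggr).
\end{equation}

Let $1=N_0<N_1<\dots<N_L=N$ be the distinct levels, and let
$\rho_l=N_l/N_{l-1}\ge2$. A level $H$ is the product of the $\rho_l$ with
$N_l\le H$. An $N_l$-cluster of $r$ players contains $\max\{r-3,0\}$ gaps $i$
with $\min\{H_{i-1},H_i,H_{i+1}\}\ge N_l$. A pair or a triple is an $N_l$-cluster
exactly when $N_l>J$. Therefore the product in (\ref{eq:cost}) has one factor for
each $l\ge1$ and each $N_l$-cluster. For a cluster of $r$ players, this factor is
\begin{equation}\label{eq:factor}
\rho_l^{-1/2}\ \ (r=2),\qquad
\rho_l^{-3/2}\ \ (r=3),\qquad
\rho_l^{\,r-3}\ \ (r\ge4).
\end{equation}

\smallskip\noindent
{\bf Ordering the heads and tails.}

Consider an $N_l$-cluster $p_i,\dots,p_{i+r-1}$ with $r\ne3$, and put $K=W_r$.
Every gap $i'$ inside it has $h_{i'}\ge N_l-1$. By Lemma~\ref{lem:nec}(3), the
vectors
\[
\bigl(\pre{T_i}(d),\dots,\pre{T_{i+r-1}}(d)\bigr)
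\quad\text{and}\quad
-\bigl(\suf{T_i}(d),\dots,\suf{T_{i+r-1}}(d)\bigr)
\]
lie within distance $O(1)$ of $K$ for all $d<N_l$. If $r=3$, we put $K=\Kd$ and
use instead the two vectors of Lemma~\ref{lem:small}(2), noting that
$J\le N_{l-1}$.

By regularity, both vectors have norm $\Ot(\sqrt{N_{l-1}})$ at $d=N_{l-1}-1$.
Subtract these values. We obtain two walks from the origin, made of the steps
$d=N_{l-1},\dots,N_l-1$, that stay within distance $\Ot(\sqrt{N_{l-1}})$ of $K$.
Each has at least $N_l/2$ steps. One uses only heads and the other only tails. By
Proposition~\ref{prop:stay}, the probability that both stay so close to $K$ is
\begin{equation}\label{eq:order}
\Ot\bigl(\rho_l^{-\gamma(K)}\bigr).
\end{equation}
For different clusters or different $l$, these events involve disjoint sets of
vertices, so they are independent. None of them involves a core.

We multiply (\ref{eq:factor}) and (\ref{eq:order}). The probability that the
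weights are regular and an equilibrium with the fixed levels and parities exists
is thus
\[
\Ot\Biggl(\ \prod_{l=1}^{L}\ \prod_{N_l\text{-clusters }Q}\rho_l^{-f(|Q|)}\Biggr),
\]
where
\[
f(2)=\frac32,\qquad f(3)=\gamma+\frac32,\qquad
f(r)=\frac{r(r-1)}2-(r-3)\quad(r\ge4).
\]
The excess $f(r)-3r/4$ equals $0$ for $r=2$, $\gamma-3/4$ for $r=3$, and $2$ for
$r=4$. For $r\ge5$ it is at least $17/4$. By Proposition~\ref{prop:gamma}, the
excess is always nonnegative, and it is at least $\gamma-3/4$ for odd $r$.

For each $l$, the sizes of the $N_l$-clusters sum to $k-2$, and one of them is
odd if $k$ is odd. Hence $\sum_Qf(|Q|)\ge e_k$. Since $\prod_l\rho_l=N$, the
bound is $\Ot(N^{-e_k})$. This proves Lemma~\ref{lem:upper}, and with it
Theorem~\ref{thm:fixed}. \qed

\section{An Arbitrary Number of Players}\label{sec:all}

We now let $k$ range over all positive integers. Define
\[
\theta=\min_{1\le v\le n-2}\max\{w(v),w(v+2)\},
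\qquad
M=|\{v: w(v)<\theta\}|.
\]
The weights are almost surely distinct. In that case, $m\le M$ holds exactly when
no two of the $m$ lightest vertices are at distance two.

\begin{theorem}\label{thm:all}
Let the weights be independent with a fixed atomless distribution on $[a,b]$,
$0<a<b$. W.h.p., the following holds for all $k\ge1$ simultaneously:
$(k,P_n,w)$ has an equilibrium if and only if $k\le2$ or $k\ge n-M$. Moreover,
for every $\lambda>0$,
\[
\lim_{n\to\infty}\Pr[M\ge\lambda\sqrt n\,]=e^{-\lambda^2}.
\]
\end{theorem}

Computing $M$ takes $O(n)$ comparisons, so the theorem gives a linear-time test
that is correct for all $k$ w.h.p. We exclude equilibria with a large boundary in
Section~\ref{ssec:large}, and treat the remaining ones in
Section~\ref{ssec:smallt}.

\subsection{Large Boundaries}\label{ssec:large}

The constants in Lemma~\ref{lem:upper} depend on $k$, so we cannot sum that bound
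over $k$. We look at the five leftmost players instead.

\begin{lemma}\label{lem:left}
The probability that an equilibrium of scale $N$ exists for some $k\ge3$ is
$\Ot(N^{-1/2})$, uniformly in $n$.
\end{lemma}
\begin{proof}
If $k=3$, then $T_2$ is a single vertex and $t\le b$. The cases $k=4,5$ follow
from Lemma~\ref{lem:upper}. So let $k\ge6$. The territories $T_1,\dots,T_5$ lie
among the first $O(N)$ vertices, and we require regularity only there. We use
levels, heads, tails, cores and pinning as in Section~\ref{ssec:upper}, but we do
not split any territory.

We record $u$, at cost $O(N)$. We also record the levels and the parities of the
sizes of gaps $2$, $3$ and $4$, at cost $\Ot(1)$. We pin gaps $0$ and $2$ by
$T_1$ and $T_2$, at cost $\Ot(1)$. Let $H=\min\{H_3,H_4\}$. If one of gaps $3$
and $4$ is short, we record its length and pin the other by $T_4$. If both are
long, we record both lengths. In either case the cost is $\Ot(H^2)$. The record
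determines $T_1,\dots,T_4$ and the head of $T_5$, and it does not involve $k$.

We apply Lemma~\ref{lem:nec}(3) and Proposition~\ref{prop:stay} as in
(\ref{eq:order}). In the steps $d<H$, the heads of $T_2,\dots,T_5$ give a walk
near $W_4$, and the tails of $T_2,T_3,T_4$ give a walk near $W_3$. This has
probability $\Ot(H^{-3}H^{-3/2})$.

Next consider the steps $H\le d<N$. If gap $4$ is short, the heads of
$T_2,T_3,T_4$ give a walk near $W_3$. If gap $3$ is short, we get three
independent walks near $W_2$: from the heads of $T_2,T_3$, from their tails, and
from the heads of $T_4,T_5$. In either case the probability is
$\Ot((H/N)^{3/2})$. Both estimates are trivial when their range of steps is
empty.

The product is $\Ot(N\cdot H^2\cdot H^{-9/2}\cdot(H/N)^{3/2})
=\Ot(N^{-1/2}H^{-1})$. \qed
\end{proof}

\subsection{Small Boundaries}\label{ssec:smallt}

Let $F$ be the distribution function of the weights, and put $Y_v=F(w(v))$. The
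$Y_v$ are independent and uniform on $[0,1]$, and almost surely they are in the
same order as the weights. Let $\varepsilon=n^{-2/5}$, and let $R$ be a fixed
positive integer. The following events hold w.h.p.
\begin{description}
\item[(E.1)] No five consecutive vertices include three with $Y_v<\varepsilon$,
and $Y_v\ge\varepsilon$ for $v\in\{1,2,n-1,n\}$.
\item[(E.2)] Some $v$ has $Y_{v-1},Y_{v+1}<\varepsilon$ and
$Y_{v-2},Y_v,Y_{v+2}>1/2$.
\item[(E.3)] Some $v$ has $Y_{v+1}<Y_{v+2}<\dots<Y_{v+R}<1/2$.
\end{description}
Indeed, (E.1) fails with probability $O(n\varepsilon^3+\varepsilon)=o(1)$. For
(E.2), there are $\lfloor n/5\rfloor$ independent trials, each with success
probability $\varepsilon^2/8$, and $n\varepsilon^2\to\infty$. For (E.3), there
are $\lfloor n/R\rfloor$ independent trials with constant success probability.

\begin{lemma}\label{lem:exist}
W.h.p., an equilibrium exists for all $k\le2$ and all $k\ge n-M$.
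\end{lemma}
\begin{proof}
The case $k=1$ is trivial. For $k=2$, take the seeds $x$ and $x+1$, where $x$
maximizes $\min\{w([1,x]),w([x+1,n])\}$. If $p_1$ could gain, then
$w([x+2,n])>w([1,x])$, and $x+1$ would give a larger minimum. The same argument
applies to $p_2$. For $k\ge n$, occupy every vertex; then every move earns zero.

Let $k=n-m\ge3$ with $1\le m\le M$, and occupy all but the $m$ lightest vertices.
By (E.2), the free vertices have $Y_v<\varepsilon$. So by (E.1), the vertices
$1,2,n-1,n$ are occupied. No two free vertices are at distance two. Hence every
gap has at most two vertices, and every seed borders at most one nonempty gap.

A window of a nonempty gap is thus one free vertex, which is lighter than every
seed. A range has at most three vertices, with the seed at one end. Its window
containing the seed is the territory. The other window, if there is one, trades
the seed for a free vertex and is lighter. Lemma~\ref{lem:suff} now applies. \qed
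\end{proof}

\begin{lemma}\label{lem:none}
Fix $t_0>0$. W.h.p., there is no equilibrium with $3\le k<n-M$ and boundary
$t\le t_0$.
\end{lemma}
\begin{proof}
Assume (E.1)--(E.3) with $R=4(\lceil2t_0/a\rceil+1)$, and suppose that such an
equilibrium exists. Call a vertex \emph{light} if its weight is less than $t$. A
free vertex weighs at most $t$ by Lemma~\ref{lem:nec}(2). Almost surely no two
distinct intervals have the same weight, and $t$ is the weight of a territory.
Hence every free vertex is light, and there are more than $M$ light vertices. We
show that two patterns are impossible.

\smallskip\noindent
(i) \emph{The vertices $v\pm1$ are light, and $v-2,v,v+2$ are not.}

The vertices $v-2,v,v+2$ are then seeds. A player on $v-1$ or $v+1$ would earn
less than $t$, so both are free and become neutral. The player on $v$ earns
$w(v)$. By moving to $v+1$ she would earn $w(v)+w(v+1)$, a contradiction.

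\smallskip\noindent
(ii) \emph{Some $R$ consecutive light vertices have increasing weights.}

We use the sliding argument known for monotone densities~\cite{EL,Fou}. Since
gaps have at most $2t_0/a$ vertices, the $R$ vertices include four consecutive
seeds $x_{i-1},\dots,x_{i+2}$. If $\delta_i>0$, shifting $T_i$ right by one keeps
it in the range of $p_i$ and makes it heavier, so $p_i$ can gain. Thus
$\delta_i=0$, and likewise $\delta_{i+1}=0$. Then $T_{i+1}$ is a single light
vertex, a contradiction.

\smallskip
The set of light vertices has the form $\{v:Y_v<y\}$ for some $y$. If
$y\le\varepsilon$, take two light vertices at distance two; they exist because
more than $M$ vertices are light. By (E.1), they give pattern (i). If
$\varepsilon<y\le1/2$, then (E.2) gives pattern (i). If $y>1/2$, then (E.3) gives
pattern (ii). \qed
\end{proof}

We can now finish the proof of Theorem~\ref{thm:all}. Let $N^*$ be a large power
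of two, and let $t_0=7bN^*$. Sum Lemma~\ref{lem:left} over the powers of two
$N\ge N^*$. An equilibrium with $3\le k<n$ and $t\ge t_0$ then exists with
probability $O((N^*)^{-1/3})$, uniformly in $n$. By Lemmas~\ref{lem:exist}
and~\ref{lem:none}, the first assertion of the theorem fails with probability
$O((N^*)^{-1/3})+o(1)$. Since $N^*$ is arbitrary, this probability tends to zero.

For the second assertion, let $m=\lceil\lambda\sqrt n\,\rceil$. The $m$ lightest
vertices form a uniformly random $m$-subset. Let $X$ count the sets $\{v,v+2\}$
inside it, so that $M\ge m$ exactly when $X=0$. We compute the $r$th factorial
moment of $X$ for fixed $r$. The $r$-tuples of disjoint sets contribute
$(1+o(1))n^r(m/n)^{2r}\to\lambda^{2r}$. The sets $\{v,v+2\}$ are the edges of a
forest, so an $r$-tuple with $s<r$ components covers $r+s$ vertices. Such tuples
contribute $O(n^sn^{-(r+s)/2})=o(1)$. Thus $X$ converges in distribution to a
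Poisson variable with mean $\lambda^2$, and $\Pr[X=0]\to e^{-\lambda^2}$. \qed

\appendix

\section{Proof of Proposition~\ref{prop:gamma}}

The cone $\Kd$ lies in $\{z\in\mathbb R^4:z_1>z_2>z_4\}$, which has exponent $3$,
and it misses an open part of that cone. The first Dirichlet eigenvalue is
strictly monotone in the domain, so $\gamma>3$.

For the other bound, let
$\varphi(z)=(z_1-z_2)(z_1-z_3)(z_2-z_4)(z_3-z_4)$. This function is positive in
$\Kd$, vanishes on $\partial\Kd$, and is invariant under translation along
$\one$. Direct differentiation gives
\[
\Delta\varphi=2(z_1-z_2-z_3+z_4)^2.
\]
As $\varphi$ is homogeneous of degree four, its spherical Laplacian on $\Sigma$
is $\Delta\varphi-20\varphi$. Therefore
\[
\int_\Sigma|\nabla_\Sigma\varphi|^2
=20\int_\Sigma\varphi^2-\int_\Sigma\varphi\,\Delta\varphi
<20\int_\Sigma\varphi^2.
\]
By the Rayleigh principle, $\gamma(\gamma+1)<20$, that is, $\gamma<4$. \qed

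\section{Proof of Proposition~\ref{prop:stay}}

Fix $z\in K$ at distance one from $\partial K$. Since $K$ is a convex cone,
adding $y'z$ moves into $K$ every point at distance less than $y'$ from $K$.

Use the coupling of (F.2) and the Gaussian tail bound for the oscillation of
$\beta$ on unit intervals. Except with probability $N^{-\omega(1)}$, we have
$|S_{\lfloor\tau\rfloor}-\sigma\beta_\tau|<\log^2N$ for all real
$0\le\tau\le N$. Put $y'=y+\log^2N$. If the walk stays within distance $y$ of
$K$ for $m$ steps, then $y'z+\sigma\beta_\tau\in K$ for all $\tau\le m$. By
Brownian scaling and (F.3), this has probability
$O((y'/\sqrt m)^{\gamma(K)})$. The error $N^{-\omega(1)}$ is absorbed, because
$y/\sqrt m\ge N^{-1/2}$. The argument for $-S_j$ is identical. \qed

\section{Proof of Proposition~\ref{prop:bridge}}

As in the proofs of the local limit theorems in~\cite{DW15}, we combine a limit
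theorem for the conditioned walk with a local one for the free walk. Let $z$ be
as in the previous appendix. Put $m=\lfloor\ell/3\rfloor$, and let $R>2$ be a
constant to be chosen.

\smallskip\noindent
(i) \emph{The first and the last $m$ steps.}

The weights are atomless, so every strict order of the coordinates of $Z_1$ has
positive probability. Hence there is $\eta>0$ such that each of $Z_1$ and $-Z_1$
lies in $2\eta z+K$ with positive probability. Let $x$ be given by (F.4), and fix
$j_0$ with $(2j_0-1)\eta z-x\in K$. With constant probability, the first $j_0$
steps all lie in $2\eta z+K$. Then $S_1,\dots,S_{j_0}\in\eta z+K$ and
$S_{j_0}\in\eta z+x+K$. Apply (F.4) to the next $m-j_0$ steps. It follows that
the event
\begin{equation}\label{eq:end}
S_j\in\eta z+K\ \ (1\le j\le m),\qquad |S_m-R\sqrt\ell\,z|\le\sqrt\ell
\end{equation}
has probability $\Omega(\ell^{-\gamma(K)/2})$, with a constant depending on $R$.

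The reversed walk $S^*_j=S_{\ell-j}-S_\ell$ has steps distributed as $-Z_1$. It
therefore satisfies (\ref{eq:end}) with probability
$\Omega(\ell^{-\gamma(K)/2})$ as well, independently. From now on we condition on
first and last $m$ steps for which both events hold.

\smallskip\noindent
(ii) \emph{The middle steps.}

Let $\eta'=\min\{a,\eta/3\}$. The sum of the middle $\ell-2m$ steps equals
$S_\ell+S^*_m-S_m$. So $S_\ell\in y\one+[0,\eta']^r$ holds exactly when this sum
lies in a certain cube $Q$ of side $\eta'$. The cube is within distance
$\Lambda'\sqrt\ell$ of the origin, where $\Lambda'=2\Lambda+3$. By (F.1), the sum
lies in $Q$ with probability at least $c\,\ell^{-r/2}$, where $c>0$ does not
depend on $R$.

Suppose that the sum lies in $Q$, but some partial sum of the middle steps has
norm above $(R-2)\sqrt\ell$. Cut the middle steps into two halves. Then an
initial sum of the first half, or a final sum of the second half, has norm above
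$(R-2-\Lambda')\sqrt\ell$. For large $R$, this has probability $O(R^{-2})$ by
Kolmogorov's inequality. Given that half, the other half brings the sum into $Q$
with probability $O(\ell^{-r/2})$ by (F.1). Thus we can fix $R$ so that, with
probability at least $c\,\ell^{-r/2}/2$, the sum lies in $Q$ and all partial sums
of the middle steps have norm at most $(R-2)\sqrt\ell$.

\smallskip\noindent
(iii) \emph{Conclusion.}

The events in (i) and (ii) occur together with probability
$\Omega(\ell^{-\gamma(K)-r/2})$. When they do, $S_\ell=y\one+e$ with
$e\in[0,a]^r$ and $|e|<\eta$. Recall that $K$ is invariant along $\one$. Hence,
if one of $S_j$ and $S_j-S_\ell$ lies in $K$ at distance at least $\eta$ from
$\partial K$, then both lie in $K$.

For $1\le j\le m$, this applies to $S_j$ by (\ref{eq:end}). For
$\ell-m\le j<\ell$, it applies to $S_j-S_\ell=S^*_{\ell-j}$. For the remaining
$j$, we have $|S_j-R\sqrt\ell\,z|\le(R-1)\sqrt\ell$, so $S_j$ lies in $K$ at
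distance at least $\sqrt\ell\ge\eta$ from $\partial K$. This proves
(\ref{eq:bridge}). \qed

\end{document}
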